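# LEARNING TREE LANGUAGES FROM TEXT: DISTINGUISHABILITY OF HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernau proved that, for each distinguishing function $\delta$, the $\delta$-distinguishable regular tree languages are identifiable from text with polynomial update time. We extend this theorem to a strict hierarchy whose first level is his class. No distinguishing function captures the second level, and for every $k$ some level contains all unions of $k$ $\delta$-distinguishable languages. Level $d$ is identifiable in polynomial time from a characteristic sample of at most $m^{1+r+\dots+r^{d-1}}$ trees, where $m$ counts the transitions of the canonical automaton and $r$ is the maximal rank. This number is optimal up to a constant factor, even for learners with unlimited time. Among the extensions of Fernau's classes that remain closed under intersection and inverse morphisms, those uniformly learnable from polynomially many examples are exactly those contained in one level. Finally, every regular tree language can be approximated, from polynomially many examples, at least as tightly as by any language of a given level.

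**Mathematics Subject Classification.** 68Q32, 68Q45.

## 1. Introduction

Parse trees, terms and structured documents usually come without counterexamples. A learner for such data needs a rule which says when generalizing is safe. A classical rule has three premises: if two trees fit into a common context, and one of them fits into a second context, then so does the other. This rule fails in simple situations:

- The sample may mix several sources. A union of two languages obeying the rule need not obey it.
- Membership may depend on an interaction between different parts of a tree, such as a product of two symbol counts.

The rule defines the 0-reversible string languages of Angluin [2] and the reversible tree languages of Sakakibara [21]; see also López *et al.* [17]. Fernau [6] required it only for trees on which a fixed finite automaton $\delta$ agrees. He showed that the resulting class $\delta$-DT is identifiable from text, in the sense of Gold [7], with polynomial update time. The learners for substitutable context-free languages of Clark and Eyraud [5] and Yoshinaka [23] also rest on rules with three premises, as do Kuriyama's typed versions [14, 15]. A different extension of reversibility for strings is due to Head *et al.* [10].

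Wright's theorem on learning unions [22] requires finite elasticity. It does not apply here, since the 0-reversible languages $\{a^iba^i\mid i\le n\}$ form an infinite ascending chain. We know of no earlier proof that even unions of two 0-reversible string languages are identifiable from text in polynomial time and data.

The classical rule completes a square from three of its corners. We complete a cube of dimension $d+1$ from all its other corners, and call the resulting class $\delta\text{-DT}_d$. Put

$$e=1+r+\dots+r^{d-1}.$$

Our results are as follows.

- The hierarchy starts at $\delta$-DT, is strict, and absorbs bounded unions (Proposition 4.1, Theorem 4.2).
- Each level is identifiable in polynomial time from at most $m^e$ examples. This is our main result (Theorem 6.6). Every learner needs $\Omega(m^e)$ examples in the worst case (Theorem 5.5).
- Under natural closure assumptions, no family outside the hierarchy is uniformly learnable from subexponentially many examples (Theorem 6.8).
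- Every regular tree language can be efficiently approximated, at least as tightly as in [6] (Theorem 7.2).

Several ingredients come from elsewhere. Completion of a four-dimensional cube underlies Plandowski's test sets for equivalence of morphisms [19]. Section 5 adapts to trees the least-path argument that Mayer and Hamza [18] use in that setting. For Boolean relations, cube conditions correspond to the universal partial operations of Lagerkvist and Wahlström [16]. They observed the connection with polynomials, and that failure of all these conditions allows single points to be deleted from arbitrarily large cubes.

A small test set does not by itself give an efficient learner, because the learner does not know the automaton from which it was built. The main new step is Theorem 6.4. Once the sample contains the test set, membership in the unknown language can be *decided* in polynomial time from the sample alone. The methods of Angluin [1] and of Besombes and Marion [4], which need membership queries, then become available to a text learner.

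Section 2 fixes notation. Sections 3 and 4 introduce and compare the new classes. Section 5 determines how many examples they require, and Section 6 gives the learner and the converse theorem. Section 7 treats approximation.

## 2. Definitions

**Trees.** Let $V$ be a finite ranked alphabet whose ranks are at most $r$, where $r\ge1$. A symbol with several ranks is treated as several symbols. The set of trees over $V$ is $V^{\mathsf t}$. A *context* is a tree in which exactly one leaf is a hole $\bullet$. The context $\bullet$ itself is *empty*. We write $u\#t$ for the result of putting a tree or context $t$ into the hole of $u$. Note that $u\#s=u\#s'$ implies $s=s'$.

The *size* of a tree or context is its number of nodes other than the hole. For a language $T$, let $\mathrm{ST}(T)$ be the set of subtrees of its members, and let $U_T(s)=\{u\mid u\#s\in T\}$.

**Tree automata.** Automata work bottom-up, with transitions $f(q_1,\dots,q_k)\to q$, $k\ge0$. The language of $A$ is $T(A)$. In a deterministic automaton, which may be partial, each tree has at most one state. A context *leads from $p$ to $q$* if state $p$ at its hole produces $q$ at its root. An automaton is *stripped* if each state and each transition is used in some accepting run.

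Let $S$ be a finite set of trees and $\equiv$ an equivalence on $\mathrm{ST}(S)$. The automaton $Bs(S)/{\equiv}$ has the classes as states. It has a transition $f([s_1],\dots,[s_k])\to[f(s_1,\dots,s_k)]$ for each $f(s_1,\dots,s_k)\in\mathrm{ST}(S)$, and its final states are the $[t]$ with $t\in S$. It is stripped and accepts all of $S$, but may be nondeterministic.

**Distinguishing functions.** A *distinguishing function* is the map $\delta:V^{\mathsf t}\to Q_\delta$ computed by a complete deterministic finite automaton. In [6], constants serve as their own states and $\delta$ may be partial. Adding states for the constants and a sink brings this into our form.

An automaton is *$\delta$-typed* if it is deterministic and stripped, and trees with the same state have the same $\delta$-value. For regular $T$, the *$\delta$-canonical automaton* $A(T,\delta)$ assigns the state $(U_T(s),\delta(s))$ to each $s\in\mathrm{ST}(T)$. It is $\delta$-typed, accepts $T$, and is a quotient of every $\delta$-typed automaton for $T$.

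We write $m(T,\delta)$ for its number of transitions, which also bounds its number of states. By the product construction, $m(T,\delta)$ is at most $|Q_\delta|^r$ times the number of transitions of any deterministic automaton for $T$.

In all complexity bounds, $r$ and the order $d$ introduced next are constants.

## 3. Distinguishability of higher order

**Definition 3.1.** Let $d\ge1$. A *cube of order $d$* consists of trees $x_0^0,x_0^1$ and contexts $x_i^0,x_i^1$ for $1\le i\le d$. Its *corners* are the trees

$$x^\varepsilon=x_d^{\varepsilon_d}\#\cdots\#x_1^{\varepsilon_1}\#x_0^{\varepsilon_0},\qquad \varepsilon\in\{0,1\}^{d+1}.$$

The factors are called *layers*. The cube is a *$\delta$-cube* if, for each $i<d$, the value $\delta(x_i^{\varepsilon_i}\#\cdots\#x_0^{\varepsilon_0})$ does not depend on $\varepsilon$.

A language $T$ is *$(\delta,d)$-closed* if every $\delta$-cube of order $d$ satisfies

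$$\bigl(x^\varepsilon\in T\text{ for all }\varepsilon\ne\mathbf 0\bigr)\ \Longrightarrow\ x^{\mathbf 0}\in T .$$

The class of regular $(\delta,d)$-closed languages is $\delta\text{-DT}_d$.

**Remark 3.2.** For $d=1$, the condition says that $\delta(t_1)=\delta(t_2)$ and $u\#t_1,v\#t_1,u\#t_2\in T$ imply $v\#t_2\in T$. This characterizes $\delta$-distinguishability [6, Theorem 4.5(3)], so $\delta\text{-DT}_1=\delta\text{-DT}$.

A $(\delta,d)$-closed language is $(\delta,d+1)$-closed: fix $\varepsilon_{d+1}=0$ and absorb the top layer into the next one. Intersections of $(\delta,d)$-closed languages are $(\delta,d)$-closed. Hence every set $S$ has a least $(\delta,d)$-closed superset $\mathrm{cl}_d(S)$, which we do not assume to be regular.

**Example 3.3.** Let $P$ be an integer polynomial of degree at most $d$, with one variable for each symbol of $V$, and let $M\ge1$. Let $T$ consist of the trees whose symbol counts satisfy $P\equiv0\pmod M$. Then $T\in\delta\text{-DT}_d$ for every $\delta$.

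Indeed, $T$ is regular, and the symbol counts of $x^\varepsilon$ are affine functions of $\varepsilon$. So the value of $P$ at $x^\varepsilon$ has degree at most $d$ in $d+1$ variables, and its alternating sum over all corners vanishes. If all other values are divisible by $M$, so is the value at $x^{\mathbf0}$.

## 4. The hierarchy

Raising the order achieves something that no change of distinguishing function does.

**Proposition 4.1.** *Let $V^{\mathsf t}$ be infinite. For all $d$ and all distinguishing functions $\delta,\gamma$, we have $\delta\text{-DT}_{d+1}\not\subseteq\gamma\text{-DT}_d$.*

*Proof.* We first show that every language $T$ with at most $d$ trees is $(\delta,d)$-closed. Suppose that $x^\varepsilon\in T$ for all $\varepsilon\ne\mathbf0$. For $0\le i\le d$, let $y_i$ be the corner with $\varepsilon_l=1$ exactly for $l\ge i$. Then $y_i=y_j$ for some $i<j$. Cancel the common part $x_d^1\#\cdots\#x_j^1$ and put $x_d^0\#\cdots\#x_j^0$ in its place. This shows that $x^{\mathbf0}$ equals the corner with $\varepsilon_l=1$ exactly for $i\le l<j$, which is in $T$.

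Now take a tree $a$ and a nonempty context $g$. Choose $p\ge1$ with $\gamma(g^p\#a)=\gamma(g^{2p}\#a)$. The language $T=\{g^{jp}\#a\mid1\le j\le d+1\}$ lies in $\delta\text{-DT}_{d+1}$ by the first paragraph. Consider the $\gamma$-cube

$$x_0^0=g^{2p}\#a,\quad x_0^1=g^p\#a,\quad x_i^0=g^p,\quad x_i^1=\bullet\quad(1\le i\le d).$$

All its corners except $x^{\mathbf0}$ are in $T$, so $T\notin\gamma\text{-DT}_d$. □

**Theorem 4.2 (Unions).** *For all $k,d$ there is a $D$ such that every union of $k$ $(\delta,d)$-closed languages is $(\delta,D)$-closed. For $d=1$, one may take $D=3\cdot k!-2$.*

*Proof.* We use the finite form of Hindman's theorem [12], which follows from the infinite one by compactness. For large $D$, every $k$-colouring of the nonempty subsets of $\{0,\dots,D\}$ admits nonempty sets $B_0,\dots,B_d$, with $\max B_j<\min B_{j+1}$, all of whose nonempty unions have the same colour.

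For $d=1$ the stated $D$ suffices. Every $k$-colouring of the edges of the complete graph on $3\cdot k!$ vertices has a monochromatic triangle [9]. Take the vertices $0,\dots,D+1$, and give the edge $\{i,j\}$, $i<j$, the colour of $\{i,\dots,j-1\}$.

Let $x$ be a $\delta$-cube of order $D$ with $x^\varepsilon\in T_1\cup\dots\cup T_k$ for all $\varepsilon\neq\mathbf0$. Colour the support of $\varepsilon$ by the index of a language containing $x^\varepsilon$. We obtain $B_0,\dots,B_d$ of some colour $c$.

Divide $\{0,\dots,D\}$ into consecutive intervals $I_j\supseteq B_j$. Let $y_j^0$ be the product of the layers $x_i^0$, $i\in I_j$. Let $y_j^1$ be the same product with $x_i^1$ used for $i\in B_j$. Then $y$ is a $\delta$-cube of order $d$ with $y^\varepsilon\in T_c$ for $\varepsilon\neq\mathbf0$. Hence $x^{\mathbf0}=y^{\mathbf0}\in T_c$. □

## 5. Inferrability

**Learning from text.** A *learner* maps finite sets of trees to automata. A finite set $S_T\subseteq T$ is a *characteristic sample* of $T$ for a learner if the output accepts exactly $T$ on every finite $S$ with $S_T\subseteq S\subseteq T$. Every enumeration of $T$ eventually includes $S_T$, so the hypotheses are eventually correct.

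We use a standard observation, *cf.* [11, 15].

> $(*)$ If $w\in K$, and both $K$ and $K\setminus\{w\}$ have characteristic samples for a learner, then every characteristic sample of $K$ contains $w$.

Otherwise the learner would have to output both languages on the union of the two samples.

**Standard trees and contexts.** Fix a $\delta$-typed automaton $A$ with $m$ transitions. For each state $q$, choose the root transition $\tau_q:f(q_1,\dots,q_k)\to q$ of a smallest tree with state $q$. Put $t_q=f(t_{q_1},\dots,t_{q_k})$. By induction on the minimal sizes, $t_q$ is well defined and is a smallest tree with state $q$. We call these trees *standard*. Their subtrees are standard as well.

Order the transitions linearly with all the $\tau_q$ first, and put $\bullet$ after all transitions. The *code* of a tree that has a state is the list of the transitions of its run, in preorder. The code of a context, for a given state at its hole, is defined likewise, with $\bullet$ at the hole.

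Compare codes first by length and then lexicographically. This gives a well-order $\prec$. The code of a subtree is a factor of the whole code. So replacing a subtree by a $\prec$-smaller one with the same state makes the whole tree or context smaller.

A nonempty proper prefix of a code determines the next node and its state. No code is a proper prefix of another. Since the $\tau_q$ come first, we obtain:

> $(**)$ If $s\ne t_p$ has state $p$, then at the first difference between their codes, $t_p$ has the earlier transition. In particular, $t_p\prec s$.

Let $c_{q,p}$ be the $\prec$-least context leading from $p$ to $q$, if there is one. Let $u_p$ be the $\prec$-least context leading from $p$ to a final state. Thus $c_{q,q}=\bullet$, and $u_p=\bullet$ for final $p$. By minimality, these *standard contexts* repeat no state on the path to the hole, and their hole-free subtrees are standard.

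Filling a hole need not preserve the order between two contexts. The following case is enough for us.

**Lemma 5.1.** *Let $c$ lead from $p$ to $q$. Let $c^*=c_{q,p}$, or let $q$ be final and $c^*=u_p$. If $c\ne c^*$, and $s\ne t_p$ has state $p$, then $c^*\#s\prec c\#s$.*

*Proof.* This is clear if $c^*$ has smaller size. Otherwise the sizes are equal, and we consider the first difference between the codes. There $c^*$ has a transition, since $\bullet$ is last in the order. If $c$ also has a transition there, this remains the first difference after $s$ is inserted.

Suppose that $c$ has its hole there. That node is not the root, since otherwise both contexts would be empty. So $c^*$ has state $p$ at that node. The subtree of $c^*$ at that node does not contain the hole, because $p$ is not repeated on the path to the hole. Hence this subtree is $t_p$. The codes of $c^*\#s$ and $c\#s$ therefore have a common prefix, followed by the codes of $t_p$ and $s$, respectively. Now apply $(**)$. □

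A *splitting* of $t\in T(A)$ is a factorization $t=x_d\#\cdots\#x_0$. Let $q_i$ be the state of $x_i\#\cdots\#x_0$. The *cube of the splitting* is given by $x_i^0=x_i$ and

$$x_0^1=t_{q_0},\qquad x_i^1=c_{q_i,q_{i-1}}\ \ (0<i<d),\qquad x_d^1=u_{q_{d-1}}.$$

Every corner passes through the states $q_0,\dots,q_{d-1}$ and is accepted. So this is a $\delta$-cube with all corners in $T(A)$.

The splitting is *reducing* if $x_i^0\ne x_i^1$ for every $i$. Its layers are then nonempty, because an empty layer equals its standard version.

**Lemma 5.2.** *In the cube of a reducing splitting of $t$, we have $x^\varepsilon\prec t$ for all $\varepsilon\ne\mathbf0$.*

*Proof.* Replace the layers with $\varepsilon_i=1$ one at a time, from top to bottom. When a layer $i\ge1$ is replaced, the tree below it still contains $x_0$ and is therefore not standard. By Lemma 5.1, the replacement makes the whole tree smaller. For $i=0$, use $(**)$. □

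**Telltale sets.** Put $X_0(q)=\{t_q\}$ and

$$X_{j+1}(q)=\{c_{q,p}\#f(s_1,\dots,s_k)\mid f(q_1,\dots,q_k)\to p,\ s_i\in X_j(q_i)\},$$

$$\chi_d(A)=\{u_p\#f(s_1,\dots,s_k)\mid f(q_1,\dots,q_k)\to p,\ s_i\in X_{d-1}(q_i)\}.$$

Both definitions range over the transitions of $A$; the first uses only those for which $c_{q,p}$ exists. For $d=1$, this is the telltale construction of [6].

**Lemma 5.3.** *Every $t\in T(A)\setminus\chi_d(A)$ has a reducing splitting.*

*Proof.* Call a tree with state $q$ *$j$-simple* if it is in $X_j(q)$. We claim that a tree which has a state and is not $j$-simple can be written as $x_j\#\cdots\#x_0$, with $x_0\ne t_{q_0}$ and $x_i\ne c_{q_i,q_{i-1}}$ for $1\le i\le j$. This is clear for $j=0$.

Let $s$ have state $q$ and not be $(j+1)$-simple. Since $c_{q,q}=\bullet$, some proper subtree of $s$ is not $j$-simple. Choose a minimal such subtree $s'$, with state $p$, and write $s=x\#s'$. The immediate subtrees of $s'$ are $j$-simple. Hence $x\ne c_{q,p}$, as otherwise $s\in X_{j+1}(q)$. Applying the induction hypothesis to $s'$ proves the claim.

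For the lemma, carry out the same step with $j=d-1$, using $u_p$ in place of $c_{q,p}$ and the fact that $u_q=\bullet$ for final $q$. □

**Theorem 5.4 (Telltale property).** *For every $\delta$-typed automaton $A$ with $m$ transitions,*

$$\chi_d(A)\subseteq T(A)\subseteq\mathrm{cl}_d(\chi_d(A))\qquad\text{and}\qquad|\chi_d(A)|\le m^e.$$

*Each tree of $\chi_d(A)$ has $O(m)$ distinct subtrees.*

*Proof.* The first inclusion is immediate. If the second fails, take the $\prec$-least counterexample $t$. By Lemmas 5.3 and 5.2, it is the corner $x^{\mathbf0}$ of a $\delta$-cube whose other corners are smaller members of $T(A)$. Those corners are in the closure, and hence so is $t$, a contradiction.

Induction gives $|X_j(q)|\le m^{1+r+\dots+r^{j-1}}$, and one further step gives $|\chi_d(A)|\le m^e$. A member of $\chi_d(A)$ is assembled from at most $e$ standard contexts, at most $e$ further nodes, and standard trees. Each of its nonstandard subtrees is rooted at one of these further nodes or on the path to the hole of one of these contexts. There are $O(m)$ such nodes, and at most $m$ standard trees. □

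For $r=1$, the trees in $\chi_d(A)$ thus have size $O(m)$. For $r\ge2$, even a singleton language can have a member of size exponential in $m$. This is why we count examples and distinct subtrees.

The exponent is optimal, already over a fixed alphabet.

**Theorem 5.5 (Lower bound).** *Let $V$ contain a constant $a$, unary symbols $g,h$ and, if $r\ge2$, a symbol $f$ of rank $r$. Fix $\delta$ and $d$. There are languages $K\in\delta\text{-DT}_d$, with $m=m(K,\delta)$ arbitrarily large, that have the following property. For every learner with characteristic samples for all of $\delta\text{-DT}_d$, each characteristic sample of $K$ contains $\Omega(m^e)$ trees.*

*Proof.* Let $M=2^\ell$ with $\ell\ge1$, and put $K_0=\{a\}$.

- For $r\ge2$, a *block* is a context consisting of a chain of $\ell$ symbols from $\{g,h\}$. Put $K_{j+1}=\{f(b\#s_1,\dots,b\#s_r)\mid b\text{ a block},\ s_i\in K_j\}$. Call $f$ the *marker*.
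- For $r=1$, a block is a chain of $M$ symbols from $\{g,h\}$ with exactly one $h$. Put $K_{j+1}=\{b\#s\mid b\text{ a block},\ s\in K_j\}$. Call $h$ the marker.

In both cases there are $M$ blocks, so $K=K_d$ has $M^e$ members.

The language $K$ has a deterministic automaton with $O(M)$ transitions. For $r\ge2$, its state stores the level $j$ and the part of the current block read so far; a transition for $f$ requires all arguments to be in the same state. For $r=1$, its state stores the level, the position in the block, and whether $h$ has been seen. Hence $m=O(M)$.

We show that every subset of $K$ is $(\delta,d)$-closed. All trees of $K$ have the same size and the same number of markers. Each path from the root to a leaf carries exactly $d$ markers.

Consider a cube of order $d$ with $x^\varepsilon\in K$ for $\varepsilon\ne\mathbf0$. In $x^{\mathbf1}$, follow the holes of the layers and continue to a leaf. One of the $d+1$ layers, say $x_i^1$, has no marker on this path. It is therefore a chain without markers.

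Let $y\in K$ be the corner with only $\varepsilon_i=0$. Comparing sizes and marker counts shows that $x_i^0$ is a chain of the same length without markers. For $r=1$, this gives $x_i^0=x_i^1$. For $r\ge2$, the trees $y$ and $x^{\mathbf1}$ differ at most inside one of the $r$ copies of a block. These copies agree in every member of $K$, so again $x_i^0=x_i^1$. Thus $x^{\mathbf0}$ equals the corner with only $\varepsilon_i=1$, which proves the claim.

By $(*)$, each characteristic sample of $K$ is all of $K$, and so has $M^e=\Omega(m^e)$ members. The claim and Theorem 5.4 also give $\chi_d(A(K,\delta))=K$. Hence $m\ge M$, and $m$ is unbounded. □

## 6. Inference algorithms

**Deciding membership from the sample.** Theorem 5.4 derives each tree of $T(A)$ by repeated cube completions, but gives no polynomial bound on the number of intermediate trees. We show that these trees can be confined to a set of polynomial size, which is computable without knowing $A$.

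Let $C$ be a set of nodes of a tree $t$ that contains the root. Removing the edge above each non-root node of $C$ breaks $t$ into $|C|$ *pieces*. A piece *occurs* in a set $Y$ of trees if it can be laid over a tree of $Y$, starting at some node, so that labels and child positions agree. We call $C$ a *cutting over $Y$* if all its pieces occur in $Y$. The *width* of $t$ over $Y$ is the least cardinality of such a cutting, or $\infty$ if there is none.

Define the constants

$$\beta_0=3,\qquad\beta_{j+1}=r\beta_j+3,\qquad\kappa=\beta_d+2(d+1).$$

**Algorithm 6.1** ($\mathtt{Member}_S$).

*Input:* a finite sample $S$ and a tree $w$.

1. Let $Y=S\cup\{w\}$. Compute the set $W$ of trees of width at most $\kappa$ over $Y$.
2. Put $Z:=S$.
3. While some $t\in W\setminus Z$ is the corner $x^{\mathbf0}$ of a $\delta$-cube of order $d$ whose other corners are in $Z$, add $t$ to $Z$.
4. Accept iff $w\in Z$.

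**Lemma 6.2.** *Let $A$ be $\delta$-typed with $\chi_d(A)\subseteq Y$. Let $C$ be a cutting of $t\in T(A)$ over $Y$. Consider a splitting of $t$ into nonempty layers, with $k_i$ nodes of $C$ in layer $i$. Then the corners of its cube satisfy*

$$\mathrm{width}(x^\varepsilon)\le|C|+\sum_{i:\,\varepsilon_i=1}(2-k_i).$$

*Proof.* We first check that every nonempty standard layer $x_i^1$ occurs in $Y$. Using the transitions $\tau_q$, induction gives $t_q\in X_j(q)$ for all $j$, and $c_{q,p}\#t_p\in X_j(q)$ for $j\ge1$. So for each transition $f(p_1,\dots,p_k)\to p$,

$$u_p\#f(t_{p_1},\dots,t_{p_k})\in\chi_d(A).\tag{1}$$

If $d\ge2$, this stays true when some $t_{p_l}$ is replaced by $c_{p_l,p'}\#t_{p'}$. Since the layers are nonempty, each of $q_0,\dots,q_{d-1}$ is both an argument of a transition and the target of one. Middle layers exist only for $d\ge2$. This accounts for all the layers $x_i^1$.

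Now cut $x^\varepsilon$ as follows. Keep the nodes of $C$ in the layers that are not replaced. For each replaced layer, add its top node if the new layer is nonempty. Also add the top node of the layer directly below it, if that layer exists and is not replaced.

Each resulting piece is a standard layer or a connected part of an old piece, so it occurs in $Y$. Replacing layer $i$ removes $k_i$ nodes from the cutting and adds at most two. □

**Lemma 6.3.** *A tree with at least $\beta_j$ marked nodes can be written as $x_j\#\cdots\#x_0$ with at least three marked nodes in each layer.*

*Proof.* This is clear for $j=0$. Given at least $\beta_{j+1}$ marked nodes, choose a minimal subtree with at least $\beta_j$ of them. It has at most $r(\beta_j-1)+1\le r\beta_j$ marked nodes. The context above it therefore has at least three. Apply induction to the subtree. □

**Theorem 6.4 (Membership).** *Algorithm 6.1 runs in polynomial time. It accepts only trees of $\mathrm{cl}_d(S)$. If $A$ is $\delta$-typed and $\chi_d(A)\subseteq S$, it accepts every tree of $T(A)$.*

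*In particular, if $T\in\delta\text{-DT}_d$ and $\chi_d(A(T,\delta))\subseteq S\subseteq T$, then $\mathtt{Member}_S$ decides membership in $T$.*

*Proof.* Let $N$ be the total size of $Y$. A tree of $W$ is described by a list of at most $\kappa$ pieces. For each piece, give the node of $Y$ at which an occurrence starts. For each piece except the top one, also give the number of its parent piece and the node of $Y$ corresponding to the position at which it is attached to that parent. These data determine the extent of every piece and hence the tree.

Thus $W$ consists of $N^{O(\kappa)}$ trees of size at most $\kappa N$, up to a constant factor in their number, and can be listed in polynomial time. A cube is determined by the corners $x^{\mathbf0}$ and $x^{\mathbf1}$, together with $d$ nodes in each. So step 3 takes polynomial time as well.

The inclusion $Z\subseteq\mathrm{cl}_d(S)$ is an invariant of the loop.

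Now assume $\chi_d(A)\subseteq S$. We prove that $T(A)\cap W\subseteq Z$ at termination. This suffices, since $w$ has width one. Suppose that $t$ is the $\prec$-least counterexample, and let $C$ be a minimum cutting of $t$. We find a reducing splitting of $t$ whose cube has all its corners in $W$.

*Case $|C|<\beta_d$.* As $t\notin S$, Lemma 5.3 supplies a reducing splitting. By Lemma 6.2, its corners have width at most $|C|+2(d+1)\le\kappa$.

*Case $|C|\ge\beta_d$.* Lemma 6.3 supplies a splitting with $k_i\ge3$ for all $i$. By Lemma 6.2, every corner $x^\varepsilon$ with $\varepsilon\ne\mathbf0$ has smaller width than $t$. These corners therefore lie in $W$ and differ from $t$. Taking $\varepsilon$ to be the $i$th unit vector gives $x_i^0\ne x_i^1$. So the splitting is reducing.

In both cases, Lemma 5.2 shows that the other corners are smaller members of $T(A)\cap W$. They lie in $Z$ by the choice of $t$. Then step 3 would add $t$, a contradiction. □

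**Building the automaton.** We now use $\mathtt{Member}_S$ as a membership oracle, in the manner of [1, 4]. For a set $E$ of contexts and $s,s'\in\mathrm{ST}(S)$, write $s\equiv s'$ if

$$\delta(s)=\delta(s')\quad\text{and}\quad\mathtt{Member}_S(v\#s)=\mathtt{Member}_S(v\#s')\ \text{ for all }v\in E.$$

**Algorithm 6.5** ($(\delta,d)$-`Ident`).

*Input:* a finite sample $S$.

1. Let $E$ consist of the contexts $v$ with $v\#s\in S$ for some tree $s$.
2. Let $B$ consist of the contexts obtained from a tree of $\mathrm{ST}(S)$ by replacing one immediate subtree by $\bullet$.
3. While there are $s\equiv s'$, $v\in E$ and $b\in B$ with $\mathtt{Member}_S(v\#b\#s)\ne\mathtt{Member}_S(v\#b\#s')$, add $v\#b$ to $E$.
4. Output $Bs(S)/{\equiv}$.

**Theorem 6.6 (Main theorem).** *For every $S$, Algorithm 6.5 outputs an automaton accepting all of $S$, in time polynomial in the sizes of $S$ and of the automaton for $\delta$. If $T\in\delta\text{-DT}_d$ and*

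$$\chi_d(A(T,\delta))\subseteq S\subseteq T,$$

*then the output is isomorphic to $A(T,\delta)$. Hence $\delta\text{-DT}_d$ is identifiable from text with polynomial update time and with characteristic samples of at most $m(T,\delta)^e$ trees.*

*Proof.* Let $N$ be the total size of $S$. Initially, $\mathrm{ST}(S)$, $E$ and $B$ have at most $N$ members each. Every pass of step 3 splits a class. There are thus at most $N$ passes, and all contexts have size $O(N^2)$. Theorem 6.4 gives the time bound.

Under the stated assumption, $\mathtt{Member}_S$ decides $T$. Put $A=A(T,\delta)$. By (1), every transition of $A$ is used on $S$, and every final state is the state of a member of $S$. It therefore suffices to show that $s\equiv s'$ holds exactly when $s$ and $s'$ have the same state.

Trees with the same state are clearly equivalent. For the converse, we show that at termination

$$s\equiv s'\ \text{ and }\ u\#s\in T\quad\Longrightarrow\quad u\#s'\in T .$$

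We use induction on the depth of the hole of $u$. Depth zero is covered by $\bullet\in E$.

Otherwise, write $u=u'\#f(t_1,\dots,\bullet,\dots,t_k)$. The transition used at this $f$ in the run on $u\#s$ is also used on $S$. Replacing the $t_j$ by trees with the same states affects the membership of neither $u\#s$ nor $u\#s'$. So we may assume $u=u'\#b$ with $b\in B$.

Choose $s_1\in\mathrm{ST}(S)$ with the state of $b\#s$, and $v\in E$ with $v\#s_1\in S$. Then $v\#b\#s\in T$. Since the loop has stopped, $v\#b\#s'\in T$. Hence $b\#s'$ has a state, which is also the state of some $s_1'\in\mathrm{ST}(S)$.

The stopping condition and $\delta(b\#s)=\delta(b\#s')$ give $s_1\equiv s_1'$. As $u'\#s_1\in T$, induction yields $u'\#s_1'\in T$, and thus $u\#s'\in T$. This proves the implication, and so the output is isomorphic to $A$.

To learn from an enumeration, rerun the algorithm after each example. Keep the previous hypothesis whenever it and the new one are deterministic and equivalent, which can be tested in polynomial time. The hypotheses then converge. □

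**Corollary 6.7.** *Fix $V$, $\delta$ and $k$. Unions of at most $k$ $\delta$-distinguishable languages are identifiable from text with polynomial update time. The number of examples in a characteristic sample is polynomial in the sizes of deterministic automata for the components.*

*Proof.* Apply Theorems 4.2 and 6.6. The product of the $k$ completed automata has polynomial size. □

**The limits of extension.** A *family* $\mathcal C$ assigns a class $\mathcal C(V,\delta)$ of regular tree languages to every alphabet $V$ with ranks at most $r$ and every distinguishing function $\delta$ over $V$.

Let $V'$ have only constants and unary symbols. A *morphism* $\varphi$ from $V'$ to $V$ replaces each constant by a tree and each unary symbol by a context. It is *admissible* for $(\delta',\delta)$ if $\delta'(s)=\delta'(s')$ implies $\delta(\varphi(s))=\delta(\varphi(s'))$. We call $\mathcal C$ *stable* if:

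- each $\mathcal C(V,\delta)$ contains $\delta$-DT and is closed under intersection;
- $\varphi^{-1}(T)\in\mathcal C(V',\delta')$ whenever $T\in\mathcal C(V,\delta)$ and $\varphi$ is admissible.

Admissible morphisms map $\delta'$-cubes to $\delta$-cubes, and inverse morphisms preserve regularity. So each level of our hierarchy, including Fernau's, is a stable family.

**Theorem 6.8 (Characterization).** *For a stable family $\mathcal C$, the following are equivalent. The bounds in (2) and (3) are functions of $m=m(T,\delta)$ alone, valid for all $V$ and $\delta$.*

1. *There is a $d$ such that $\mathcal C(V,\delta)\subseteq\delta\text{-DT}_d$ for all $V,\delta$.*
2. *Some polynomial-time learner, given $V$ and $\delta$, has characteristic samples of $m^{O(1)}$ trees for all $T\in\mathcal C(V,\delta)$.*
3. *Some learner, given $V$ and $\delta$ and not necessarily computable, has characteristic samples of $2^{o(m)}$ trees for all $T\in\mathcal C(V,\delta)$.*

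*Proof.* Theorem 6.6 gives (1) ⇒ (2), and (2) ⇒ (3) is trivial.

Suppose that (1) fails, and take any $d$. There are $T\in\mathcal C(V,\delta)$ and a $\delta$-cube $x$ of order $d$ such that $x^\varepsilon\in T$ exactly for $\varepsilon\ne\mathbf0$.

Let $V'$ have constants $a_0^0,a_0^1$ and unary symbols $a_i^0,a_i^1$ for $1\le i\le d$. Let $K$ consist of the $2^{d+1}$ trees $a^\varepsilon=a_d^{\varepsilon_d}(\cdots a_1^{\varepsilon_1}(a_0^{\varepsilon_0})\cdots)$. For $\eta\in\{0,1\}^{d+1}$, define

$$\varphi_\eta(a_i^b)=x_i^{\,b\oplus\eta_i},\qquad\delta'(s)=\bigl(\delta(\varphi_\eta(s))\bigr)_{\eta}.$$

Then $\delta'$ is a distinguishing function for which every $\varphi_\eta$ is admissible.

Subtrees of $K$ that share a context have the same depth, and subtrees of the same depth are interchangeable. Hence $K\in\delta'\text{-DT}$. By stability, $\mathcal C(V',\delta')$ contains $K$ and all the languages

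$$K\cap\varphi_\eta^{-1}(T)=K\setminus\{a^\eta\}.$$

By $(*)$, a characteristic sample of $K$ has $2^{d+1}$ members.

Since $x$ is a $\delta$-cube, $\delta'$ is constant on the subtrees of $K$ of each depth $i<d$. So $m(K,\delta')=2(d+1)$. Thus $2^{m/2}$ examples are needed for arbitrarily large $m$, and (3) fails. □

The same proof applies if only one-state distinguishing functions are admitted, since $\delta'$ then has one state too.

## 7. Approximation

Following Kobayashi and Yokomori [13], Fernau showed that from a text for any regular tree language $T$ one can identify the least $\delta$-distinguishable superset of $T$ [6, Theorem 7.9]. That language contains $\mathrm{cl}_d(T)$. We now learn a regular language between $T$ and $\mathrm{cl}_d(T)$.

The algorithm treats the sample itself as an oracle, and uses $\chi_d$ to test its hypothesis. It follows the scheme of Angluin [3], with the bisection of Rivest and Schapire [20]. Turning the run of a query learner into a characteristic sample is a technique from [8, 11].

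The algorithm maintains a set $R\subseteq S$ and a set $E$ of contexts. In this section, $s\equiv s'$ means that $\delta(s)=\delta(s')$ and that $v\#s\in S\Leftrightarrow v\#s'\in S$ for all $v\in E$. The current hypothesis is $H=Bs(R)/{\equiv}$. If $H$ is deterministic, it is $\delta$-typed.

A *chain* is a sequence of trees in which consecutive members have the form $v\#s$, $v\#s'$ with $s\equiv s'$ in $\mathrm{ST}(R)$. If exactly one end of a chain is in $S$, bisection finds a consecutive pair with exactly one member in $S$. To *refine* along the chain is to add the context $v$ of this pair to $E$. This splits a class. Such chains arise in two ways.

**(a)** Suppose that $H$ is nondeterministic. Then $\mathrm{ST}(R)$ contains trees $f(s_1,\dots,s_k)\not\equiv f(s_1',\dots,s_k')$ with $s_i\equiv s_i'$ for all $i$. Their $\delta$-values agree, so some $v\in E$ separates them. Starting from $v\#f(s_1,\dots,s_k)$, exchange the $s_i$ for the $s_i'$ one at a time.

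**(b)** Suppose that $H$ is deterministic and $t\in T(H)\setminus S$. Process the nodes of $t$ bottom-up, so that each processed subtree becomes a member of the class which is its state. The transition used at a node comes from some $f(s_1,\dots,s_k)\in\mathrm{ST}(R)$. Exchange the already processed immediate subtrees for the $s_i$, one at a time. At the end, exchange the whole tree for an equivalent member of $R$. The resulting chain has at most one exchange for each node of $t$.

**Algorithm 7.1** ($(\delta,d)$-`Approx`).

*Input:* a finite sample $S$.

Start with $R=E=\emptyset$, and repeatedly perform the first applicable step.

1. If $H$ is nondeterministic, refine by (a).
2. If some $t\in\chi_d(H)$ is not in $S$, refine by (b).
3. If $S\not\subseteq T(H)$, add the least tree of $S\setminus T(H)$ to $R$.
4. Output $H$ and stop.

In step 3, trees are ordered by size and then lexicographically by their labels in preorder. All other choices are made in a fixed order. Thus, outside step 3, the run depends on $S$ only through the answers to tests "$t\in S$?".

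**Theorem 7.2.** *Algorithm 7.1 runs in polynomial time, and its output satisfies $S\subseteq T(H)\subseteq\mathrm{cl}_d(S)$.*

*Let $T$ be any regular tree language and $m=m(T,\delta)$. There is a set $S_T\subseteq T$ of $O(m^{e+1}+m^4)$ trees such that all finite $S$ with $S_T\subseteq S\subseteq T$ give the same output $H_T$. This automaton has at most $m$ transitions and satisfies*

$$T\subseteq T(H_T)\subseteq\mathrm{cl}_d(T).$$

*Proof.* Let $N$ be the total size of $S$. Steps 1 and 2 split a class of $\equiv$ on $\mathrm{ST}(S)$, and step 3 enlarges $R$. So there are $O(N)$ rounds.

The automaton $H$ has at most $N$ states and transitions. Its standard trees have size at most $N$ and are found by the usual computation of smallest trees. Its standard contexts have size $O(N^2)$. By minimality, a nonempty $c_{q,p}$ has the form $f(t_{q_1},\dots,c_{q_i,p},\dots,t_{q_k})$ for a transition into $q$. These contexts can therefore be computed in $N$ rounds of relaxation, as for shortest paths. The context $u_p$ is the least $c_{q,p}$ with $q$ final.

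Hence $\chi_d(H)$ and all chains are computable in polynomial time. At termination, $\chi_d(H)\subseteq S\subseteq T(H)$. Theorem 5.4 gives $T(H)\subseteq\mathrm{cl}_d(S)$.

For the second assertion, consider the *ideal run*, in which $T$ takes the place of $S$. Let $A=A(T,\delta)$. Trees with the same state in $A$ are always equivalent, so there are at most $m$ refinements.

For the same reason, $H$ is a quotient of the part of $A$ used on $R$, where the final states are those of the members of $R$. In particular, $H$ has at most $m$ transitions. A tree added in step 3 contributes a new transition or a new final state to this part. This happens at most $2m$ times. The ideal run therefore stops after $O(m)$ rounds, with an automaton $H_T$ such that $\chi_d(H_T)\subseteq T\subseteq T(H_T)$. Theorem 5.4 gives $T(H_T)\subseteq\mathrm{cl}_d(T)$.

Consider a tree added in step 3. Two of its subtrees are equal if they have the same state in $A$ and the same state in $H$, counting "undefined" as a state. Otherwise, replacing the larger by the smaller would give a smaller member of $T\setminus T(H)$. So the tree has $O(m^2)$ distinct subtrees, and its size is $2^{O(m^2)}$.

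It follows that $|\mathrm{ST}(R)|=O(m^3)$ and that every chain has length $2^{O(m^2)}$. The ideal run thus tests:

- $O(m^4)$ distinct trees to evaluate $\equiv$;
- $O(m^{e+1})$ trees of the sets $\chi_d(H)$;
- $O(m^3)$ trees in bisections.

Let $S_T$ consist of the final set $R$ and all tested trees that belong to $T$. If $S_T\subseteq S\subseteq T$, each of these tests has the same answer for $S$ as for $T$. Each tree added in step 3 of the ideal run lies in $S$, so it is also least in $S\setminus T(H)$. By induction on the rounds, the run on $S$ is the ideal run. □

The limit language is contained in every member of $\delta\text{-DT}_d$ that contains $T$, although we do not claim that it belongs to this class itself. It is therefore contained in Fernau's approximation, and strictly so whenever $T\in\delta\text{-DT}_d\setminus\delta\text{-DT}$. For $d\ge3\cdot k!-2$, it is also contained in every union of $k$ $\delta$-distinguishable languages that covers $T$.

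## 8. Discussion and prospects

Function distinguishability is the first level of a hierarchy of classes that are efficiently learnable from text. On every level, the optimal number of examples can be attained in polynomial time. For stable families, the hierarchy is exactly the range of uniform learning from polynomially many examples.

Three questions remain. First, our learner stores the sample, and the degree of its running time grows with $d$ and $r$. For $d=1$, the merging algorithm of [6] is much faster, and a comparable algorithm for $d=2$ would be valuable in practice. Second, the bound $3\cdot k!-2$ comes from a general Ramsey argument, so a learner designed specifically for unions may need far fewer examples. Third, we do not know whether the sample bound in Theorem 7.2 can be lowered to $O(m^e)$ for $d\ge2$.
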